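\documentclass[onecolumn]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\large\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\mb}{\bar{\mathbf{m}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Periodic Decentralized Momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

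\begin{abstract}
Decentralized momentum SGD keeps its linear speedup on non-convex problems when the workers communicate only periodically. This was proved by Gao and Huang through an auxiliary sequence of iterates. We give a shorter proof that works on the averaged iterates themselves. It applies smoothness once forward and once backward in time, and it lets the momentum run out after the last iteration so that the resulting inequality telescopes. The network is handled by a brief induction. We recover the theorem in full, with smaller constants and a wider range of step sizes. A second induction recovers the companion theorem on compressed communication.
\end{abstract}

\section{Introduction}
In decentralized training, $K$ workers without a central server cooperate to solve
\begin{equation} \label{loss}
\min_{\vx\in\R^d} f(\vx)=\frac1K\sum_{k=1}^K f^{(k)}(\vx) \ ,
\end{equation}
where $f^{(k)}(\vx)=\E_{\xi\sim\mathcal{D}^{(k)}}F^{(k)}(\vx;\xi)$ is a smooth, possibly non-convex loss determined by the data of worker $k$. The distributions $\mathcal{D}^{(k)}$ may differ, and a worker can exchange information only with its neighbors.

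Decentralized SGD attains a linear speedup in $K$ on this problem \cite{lian}, and so does a version with momentum \cite{yu}. Gao and Huang \cite{gao} studied \textit{periodic decentralized momentum SGD} (PD-SGDM), in which the workers communicate once every $p$ iterations. Their main theorem states that, for momentum $0<\mu<1$ and step size $\eta<\frac{(1-\mu)^2}{2L}$,
\begin{equation} \label{original}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2 \leq{}& \frac{2(1-\mu)(f(\vx_0)-f^*)}{\eta T}+\frac{\mu\eta\sigma^2L}{(1-\mu)^2K}+\frac{\eta\sigma^2L}{(1-\mu)K}\\
&+\frac{2\eta^2p^2G^2L^2}{(1-\mu)^2}\Big(1+\frac{4}{\rho^2}\Big) \ ,
\end{aligned}
\end{equation}
in the notation of Section~\ref{prelim}. They prove a similar bound for a variant with compressed messages (CPD-SGDM).

Their proof follows the loss along the auxiliary sequence $\mathbf{z}_t=(\xb_t-\mu\xb_{t-1})/(1-\mu)$, whereas Eq.~(\ref{original}) concerns $\xb_t$. Passing between the two takes a lemma on $\|\mathbf{z}_t-\xb_t\|^2$, a Young inequality with a tuned weight, and an exchange of double sums. It is natural to ask whether this detour is needed.

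We show that it is not. The averaged stochastic gradient $\vg_t$ satisfies
\[
-\eta\vg_t=(\xb_{t+1}-\xb_t)-\mu(\xb_t-\xb_{t-1}) \ .
\]
Hence $-\eta\sum_t\langle\nabla f(\xb_t),\vg_t\rangle$ is a left Riemann sum minus $\mu$ times a right Riemann sum for the integral of $\nabla f$ along the trajectory. At a finite horizon, the two sums end at different points. If we feed the method zero gradients from time $T$ on, it comes to rest at some $\xb_\infty$, and both sums approximate the same number $f(\xb_\infty)-f(\vx_0)$. Only the squared step lengths remain to be bounded. Our contributions are the following.
\begin{itemize}
\item We prove Eq.~(\ref{original}) with no auxiliary sequence, Lyapunov function, tuned Young inequality, or double sum over time. The only analytic result we quote is the standard quadratic upper bound for smooth functions.
\item We prove the bound for CPD-SGDM with the same lemma and an induction on two unsquared norms. The convergence theorem for compressed gossip \cite{choco} is not used.
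\item In both bounds, the dependence of the noise term on the momentum improves from $(1-\mu)^{-2}$ to $(1+\mu)/(1-\mu)$. The network terms decrease by factors of at least $8$ and $16$, respectively.
\end{itemize}

\section{Related Works}

\textbf{Momentum SGD}. The sequence $\mathbf{z}_t$ appears in the convex analysis of Ghadimi et al.\ \cite{ghadimi}. It was carried to non-convex problems in \cite{yan,yu} and built into Lyapunov functions in \cite{liu,defazio}. Recently, Wang and Yurtsever \cite{wang} obtained a single-machine non-convex bound without a Lyapunov function. Their treatment of constant parameters also introduces a version of $\mathbf{z}_t$.

Closest to our argument are the single-machine analyses of Li and Orabona \cite{li} and D\'efossez et al.\ \cite{defossez}, which stay with the true iterates and unroll the momentum. Unrolling produces double sums and gives iteration $t$ a weight proportional to $1-\mu^{T-t}$. In \cite{li} these weights are replaced by their minimum, which loses the factor $1-\mu$ in the first term of Eq.~(\ref{original}). In \cite{defossez} they are kept, and the average is not uniform. Continuing the trajectory past $T$ avoids both effects. We borrow from \cite{li} the convexity bound on the sum of squared momenta, applying it after the noise has been separated. Comparing $f$ at the current iterate with $f$ at the previous one is also a known device, in the convex case \cite{ghadimi} and in the weakly convex case \cite{mai}. Our contribution is to pair this backward inequality with the forward one and sum along the continued trajectory.

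\textbf{Decentralized Training with Periodic Communication}. It is standard to analyze the average of the workers separately from their disagreement \cite{lian,chocodl}, and we do the same. In \cite{gao}, the disagreement is controlled by a recursion for its square. We use the triangle inequality on the unsquared norm, as in the classical analyses of distributed gradient methods \cite{nedic,yuan}. Cheng et al.\ \cite{cheng} treat periodic decentralized momentum methods with decreasing step sizes and address the different question of last-iterate convergence.

\textbf{Compressed Communication}. The communication step of CPD-SGDM is due to Koloskova et al.\ \cite{choco}, and so is the idea of tracking the disagreement together with the compression error. Their contraction argument for the sum of the squared errors is adapted in \cite{gao}. Singh et al.\ \cite{singh} combine this protocol with local steps and Nesterov momentum. We consider the same compressors as \cite{gao}.

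\begin{definition} \label{compress}
For $0<\delta\leq1$, a map $Q:\R^d\to\R^d$ is a $\delta$-contraction if $\|\vx-Q(\vx)\|^2\leq(1-\delta)\|\vx\|^2$ for all $\vx$.
\end{definition}

\section{Preliminaries} \label{prelim}

\subsection{Notations}
At iteration $t$, worker $k$ has a model $\vx_t^{(k)}$, a momentum $\mathbf{m}_t^{(k)}$, and a stochastic gradient $\nabla F^{(k)}(\vx_t^{(k)};\xi_t^{(k)})$. These vectors are the columns of the $d\times K$ matrices $X_t$, $M_t$, and $\Gamma_t$. Their averages over $k$ are $\xb_t$, $\mb_t$, and $\vg_t$. We also set
\[
\vh_t=\frac1K\sum_{k=1}^K\nabla f^{(k)}(\vx_t^{(k)}) \ , \qquad P=I-\frac1K\one\one^T \ .
\]
For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Thus $\|X_tP\|^2=\sum_k\|\vx_t^{(k)}-\xb_t\|^2$ measures the disagreement. We write $f^*=\inf f>-\infty$, and $\E_t$ for the expectation given all samples drawn before iteration $t$.

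\subsection{Decentralized Training}
The network of $K\geq2$ workers is described by a matrix $W$ whose nonzero entries mark its links.

\begin{assumption} \label{graph}
$W$ is symmetric and doubly stochastic, and its spectral gap $\rho=1-|\lambda_2|$ is positive. Here $\lambda_2$ is an eigenvalue of largest modulus of $W$ on $\one^\perp$.
\end{assumption}

Let $\beta=\|I-W\|_2$. The eigenvalues of $I-W$ on $\one^\perp$ then lie in $[\rho,\beta]$, with $\rho\leq1$ and $\beta\leq2$. The projection $P$ onto $\one^\perp$ commutes with $W$.

\subsection{Assumption}
The hypotheses on the losses are those used in \cite{gao}.

\begin{assumption} \label{smooth}
Every $\nabla f^{(k)}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption} \label{var}
The samples $\xi_t^{(k)}\sim\mathcal{D}^{(k)}$ are independent. For all $k$ and $\vx$, the vector $\nabla F^{(k)}(\vx;\xi)$ has mean $\nabla f^{(k)}(\vx)$, and $\E\|\nabla F^{(k)}(\vx;\xi)-\nabla f^{(k)}(\vx)\|^2\leq\sigma^2$.
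\end{assumption}

\begin{assumption} \label{norm}
For all $k$, $\vx$, and $\xi$, we have $\|\nabla F^{(k)}(\vx;\xi)\|^2\leq G^2$.
\end{assumption}

Three points of reading should be recorded. The last bound is printed with $G$ in \cite{gao}, but the proofs and results there use $G^2$. Independence of the samples is used there implicitly. The expectation on the left of Eq.~(\ref{original}) is taken in the proof but suppressed in the statement.

Assumption~\ref{smooth} implies the usual inequality \cite[Lemma 1.2.3]{nesterov}
\begin{equation} \label{descent}
f(\vy)-f(\vx)\leq\langle\nabla f(\vx),\vy-\vx\rangle+\frac L2\|\vy-\vx\|^2 \qquad \text{for all } \vx,\vy\in\R^d \ .
\end{equation}

\section{Methodology}

\subsection{Periodic Decentralized Momentum SGD}
Algorithm~\ref{alg1} is PD-SGDM in matrix form. A \textit{period} consists of $p$ local momentum steps followed by one communication step.

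\begin{algorithm}[H]
\caption{PD-SGDM \cite{gao}}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $X_0=\vx_0\one^T$, $M_{-1}=0$, integer $p\geq1$, $\eta$, $\mu$, $W$.
\FOR{$t=0,\dots,T-1$}
\STATE $M_t=\mu M_{t-1}+\Gamma_t$, \quad $X_{t+\frac12}=X_t-\eta M_t$
\STATE $X_{t+1}=X_{t+\frac12}W$ if $p$ divides $t+1$, and $X_{t+1}=X_{t+\frac12}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm1}
Let Assumptions~\ref{graph}--\ref{norm} hold, let $0\leq\mu<1$, and let $0<\eta\leq\frac{(1-\mu)^2}{(1+\mu)L}$. For every $T\geq1$, Algorithm~\ref{alg1} satisfies
\begin{equation} \label{main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2\leq\frac{2(1-\mu)(f(\vx_0)-f^*)}{\eta T}+\frac{(1+\mu)\eta\sigma^2L}{(1-\mu)K}+\frac{\eta^2p^2G^2L^2}{(1-\mu)^2\rho^2} \ .
\end{equation}
\end{theorem}

Supplement~\ref{proof1} contains the proof. Theorem~\ref{thm1} implies \cite[Theorem 1]{gao}, that is, Eq.~(\ref{original}). Indeed, the step size condition is weaker because $1+\mu<2$, and the bound is smaller because $\frac{\mu}{1-\mu}\leq\frac{\mu}{(1-\mu)^2}$ and $\frac{1}{\rho^2}<2(1+\frac{4}{\rho^2})$. Substituting the parameters below gives the rate. The $O(\cdot)$ notation hides $L$, $\sigma$, $G$, $\mu$, and $f(\vx_0)-f^*$.

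\begin{corollary} \label{cor1}
In Theorem~\ref{thm1}, let $T\geq4KL^2/(1-\mu)^4$, $\eta=\sqrt{K/T}$, and $p=O(T^{1/4}/K^\tau)$ with $\tau>0$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2=O\Big(\frac{1}{\sqrt{KT}}\Big)+O\Big(\frac{1}{\rho^2K^{2\tau-1}\sqrt T}\Big) \ .
\]
\end{corollary}

\begin{remark}
For fixed $\rho$ and $\tau\geq\frac34$, the rate is $O(1/\sqrt{KT})$, a linear speedup. Moreover, when the right side of Eq.~(\ref{main}) is written in terms of the effective step size $\eta/(1-\mu)$, the momentum enters only through the factor $1+\mu<2$.
\end{remark}

\subsection{Communication-Efficient Periodic Decentralized Momentum SGD}
In Algorithm~\ref{alg2}, the neighbors of worker $k$ know only an estimate of its model, stored as column $k$ of $\hat X_t$. The estimates are refreshed by compressed messages, with $Q$ applied column by column.

\begin{algorithm}[H]
\caption{CPD-SGDM \cite{gao}}
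\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $X_0=\hat X_0=\vx_0\one^T$, $M_{-1}=0$, integer $p\geq1$, $\eta$, $\mu$, $\gamma$, $W$, $Q$.
\FOR{$t=0,\dots,T-1$}
\STATE $M_t=\mu M_{t-1}+\Gamma_t$, \quad $X_{t+\frac12}=X_t-\eta M_t$
\IF{$p$ divides $t+1$}
\STATE $X_{t+1}=X_{t+\frac12}+\gamma\hat X_t(W-I)$, \quad $\hat X_{t+1}=\hat X_t+Q(X_{t+1}-\hat X_t)$
\ELSE
\STATE $X_{t+1}=X_{t+\frac12}$, \quad $\hat X_{t+1}=\hat X_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The value of $\hat X_0$ is not specified in \cite{gao}. The proof there carries no initial compression error, which corresponds to $\hat X_0=X_0$. This choice needs no communication, since every worker knows $\vx_0$.

\begin{theorem} \label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, let $Q$ be a $\delta$-contraction and let $0<\gamma\leq\frac{\rho\delta}{4\beta(\beta+\rho)}$. Then Algorithm~\ref{alg2} satisfies
\begin{equation} \label{main2}
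\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2\leq\frac{2(1-\mu)(f(\vx_0)-f^*)}{\eta T}+\frac{(1+\mu)\eta\sigma^2L}{(1-\mu)K}+\frac{4\eta^2p^2G^2L^2}{(1-\mu)^2\gamma^2\rho^2} \ .
\end{equation}
\end{theorem}

Supplement~\ref{proof2} contains the proof. For comparison, \cite[Theorem 2]{gao} is Eq.~(\ref{original}) with $2(1+4/\rho^2)$ replaced by $4(1+4/\alpha^2)$, where $\alpha=\rho^2\delta/82$. The consensus step size is fixed inside its proof as
\[
\gamma_0=\frac{\rho\delta}{16\rho+\rho^2+4\beta^2+2\rho\beta^2-8\rho\delta} \ .
\]
The denominator is at least $4\beta^2+8\rho\geq4\beta(\beta+\rho)$, so $\gamma_0$ is allowed in Theorem~\ref{thm2}. The denominator is also at most $16+1+16+8=41$, so $4/(\gamma_0\rho)^2\leq1/\alpha^2$. Hence Theorem~\ref{thm2} implies \cite[Theorem 2]{gao}.

\begin{corollary} \label{cor2}
In Theorem~\ref{thm2}, take $\gamma=\gamma_0$ and choose $T$, $\eta$, $p$ as in Corollary~\ref{cor1}. Then
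\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2=O\Big(\frac{1}{\sqrt{KT}}\Big)+O\Big(\frac{1}{\rho^4\delta^2K^{2\tau-1}\sqrt T}\Big) \ .
\]
\end{corollary}

\begin{remark}
Compression affects only the last term. For fixed $\rho$ and $\delta$, the speedup is again linear when $\tau\geq\frac34$.
\end{remark}

\section{Conclusions}
The guarantees of Gao and Huang follow from two separate facts. The average of the workers obeys a telescoping inequality once its trajectory is continued to rest. The disagreement stays bounded because, at a suitable threshold, one communication step removes as much of it as one period can add. The first fact uses nothing about the communication except that it preserves the average, so it can be reused for any protocol with that property.

\begin{thebibliography}{99}

\bibitem{cheng} D.~Cheng, R.~Jin, H.~Qiao, and B.~Zhang. Convergence analysis of the last iterate in distributed stochastic gradient descent with momentum. arXiv:2505.10889, 2025.

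\bibitem{defazio} A.~Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

\bibitem{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.

\bibitem{gao} H.~Gao and H.~Huang. Periodic stochastic gradient descent with momentum for decentralized training. arXiv:2008.10435, 2020.

\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \textit{European Control Conference}, 2015.

\bibitem{chocodl} A.~Koloskova, T.~Lin, S.~U. Stich, and M.~Jaggi. Decentralized deep learning with arbitrary communication compression. arXiv:1907.09356, 2019.

\bibitem{choco} A.~Koloskova, S.~U. Stich, and M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. In \textit{ICML}, 2019.

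\bibitem{li} X.~Li and F.~Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

\bibitem{lian} X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \textit{NeurIPS}, 2017.

\bibitem{liu} Y.~Liu, Y.~Gao, and W.~Yin. An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989, 2020.

\bibitem{mai} V.~V. Mai and M.~Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. arXiv:2002.05466, 2020.

\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. \textit{IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem{nesterov} Y.~Nesterov. \textit{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

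\bibitem{singh} N.~Singh, D.~Data, J.~George, and S.~Diggavi. SQuARM-SGD: Communication-efficient momentum SGD for decentralized optimization. arXiv:2005.07041, 2020.

\bibitem{wang} Z.~Wang and A.~Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

\bibitem{yan} Y.~Yan, T.~Yang, Z.~Li, Q.~Lin, and Y.~Yang. A unified analysis of stochastic momentum methods for deep learning. In \textit{IJCAI}, 2018.

\bibitem{yu} H.~Yu, R.~Jin, and S.~Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In \textit{ICML}, 2019.

\bibitem{yuan} K.~Yuan, Q.~Ling, and W.~Yin. On the convergence of decentralized gradient descent. \textit{SIAM Journal on Optimization}, 26(3):1835--1854, 2016.

\end{thebibliography}

\section{Supplement}

\subsection{Proof of Theorem~\ref{thm1}} \label{proof1}
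Since $W\one=\one$, communication does not change the average model. Both algorithms therefore satisfy
\begin{equation} \label{average}
\mb_t=\mu\mb_{t-1}+\vg_t \ , \qquad \xb_{t+1}=\xb_t-\eta\mb_t \ , \qquad \mb_{-1}=\mathbf{0} \ .
\end{equation}
Moreover, for $0\leq t<T$,
\begin{equation} \label{oracle}
\E_t\vg_t=\vh_t \ , \qquad \E_t\|\vg_t-\vh_t\|^2\leq\frac{\sigma^2}{K} \ , \qquad \|\nabla f(\xb_t)-\vh_t\|^2\leq\frac{L^2}{K}\|X_tP\|^2 \ .
\end{equation}
The first two relations hold because, given the past, $\vg_t-\vh_t$ is an average of $K$ independent centered vectors of variance at most $\sigma^2$. The third follows from the convexity of $\|\cdot\|^2$ and Assumption~\ref{smooth}.

\begin{lemma} \label{key}
Under the hypotheses of Theorem~\ref{thm1}, both algorithms satisfy
\[
\sum_{t=0}^{T-1}\E\|\nabla f(\xb_t)\|^2\leq\frac{2(1-\mu)(f(\vx_0)-f^*)}{\eta}+\frac{(1+\mu)\eta\sigma^2LT}{(1-\mu)K}+\frac{L^2}{K}\sum_{t=0}^{T-1}\E\|X_tP\|^2 \ .
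\]
\end{lemma}

\begin{proof}
Put $\xb_{-1}=\vx_0$, and continue Eq.~(\ref{average}) forever with $\vg_t=\mathbf{0}$ for $t\geq T$. The momentum is bounded by Assumption~\ref{norm} and decays geometrically from time $T$ on. Hence $\xb_t$ converges to some $\xb_\infty$, and $S=\sum_{t\geq0}\E\|\mb_t\|^2$ is finite.

Apply Eq.~(\ref{descent}) at $\xb_t$, toward the next iterate and toward the previous one:
\begin{align*}
f(\xb_{t+1})-f(\xb_t)&\leq-\eta\langle\nabla f(\xb_t),\mb_t\rangle+\frac{\eta^2L}{2}\|\mb_t\|^2 \ ,\\
f(\xb_{t-1})-f(\xb_t)&\leq\eta\langle\nabla f(\xb_t),\mb_{t-1}\rangle+\frac{\eta^2L}{2}\|\mb_{t-1}\|^2 \ .
\end{align*}
Add $\mu$ times the second line to the first, so that the inner products combine into $-\eta\langle\nabla f(\xb_t),\vg_t\rangle$. Summed over all $t\geq0$, the left side telescopes to $(1-\mu)(f(\xb_\infty)-f(\vx_0))$, which is at least $(1-\mu)(f^*-f(\vx_0))$. Taking expectations and using $\E_t\vg_t=\vh_t$, we obtain
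\begin{equation} \label{inner}
2\sum_{t=0}^{T-1}\E\langle\nabla f(\xb_t),\vh_t\rangle\leq\frac{2(1-\mu)(f(\vx_0)-f^*)}{\eta}+(1+\mu)\eta LS \ .
\end{equation}

Next we bound $S$. For $t<T$, Eq.~(\ref{oracle}) and the convexity of $\|\cdot\|^2$ give
\[
\E\|\mb_t\|^2\leq\E\Big\|\mu\mb_{t-1}+(1-\mu)\frac{\vh_t}{1-\mu}\Big\|^2+\frac{\sigma^2}{K}\leq\mu\E\|\mb_{t-1}\|^2+\frac{\E\|\vh_t\|^2}{1-\mu}+\frac{\sigma^2}{K} \ .
\]
For $t\geq T$, we simply have $\|\mb_t\|^2\leq\mu\|\mb_{t-1}\|^2$. Summing yields $(1-\mu)S\leq\frac{1}{1-\mu}\sum_{t<T}\E\|\vh_t\|^2+\frac{\sigma^2T}{K}$. Since $(1+\mu)\eta L\leq(1-\mu)^2$, it follows that
\begin{equation} \label{energy}
(1+\mu)\eta LS\leq\sum_{t=0}^{T-1}\E\|\vh_t\|^2+\frac{(1+\mu)\eta\sigma^2LT}{(1-\mu)K} \ .
\end{equation}

Finally, take expectations in the identity
\[
\|\nabla f(\xb_t)\|^2=2\langle\nabla f(\xb_t),\vh_t\rangle-\|\vh_t\|^2+\|\nabla f(\xb_t)-\vh_t\|^2
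\]
and sum over $t<T$. When Eqs.~(\ref{inner}) and~(\ref{energy}) are inserted, the terms $\E\|\vh_t\|^2$ cancel. Eq.~(\ref{oracle}) bounds the last term.
\end{proof}

It remains to bound the disagreement. Assumption~\ref{norm} gives $\|M_t\|\leq\sqrt KG(1+\mu+\mu^2+\cdots)$. Thus, in either algorithm, the local steps of a period keep the model matrix within distance
\begin{equation} \label{drift}
D=\frac{\eta p\sqrt KG}{1-\mu}
\end{equation}
of its value at the start of that period.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Suppose that a period starts with $\|XP\|\leq D/\rho-D$. The first one does, since $X_0P=0$. By Eq.~(\ref{drift}), we have $\|XP\|\leq D/\rho$ throughout its local steps. The rows of $XP$ lie in $\one^\perp$, so the communication step gives
\[
\|XWP\|=\|XPW\|\leq(1-\rho)\frac D\rho=\frac D\rho-D \ .
\]
By induction, $\|X_tP\|\leq D/\rho$ for all $t$. Substituting this in Lemma~\ref{key} and dividing by $T$ proves Eq.~(\ref{main}).
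\end{proof}

\subsection{Proof of Theorem~\ref{thm2}} \label{proof2}
Lemma~\ref{key} and Eq.~(\ref{drift}) still apply. The induction now carries the compression error as well.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $A=\frac{2D}{\gamma\rho}$ and $B=\frac{D}{\gamma\beta}$. Both are at least $D$, because $\gamma\rho\leq\gamma\beta\leq1$. Suppose that a period starts with
\begin{equation} \label{invariant}
\|XP\|\leq A-D \ , \qquad \|X-\hat X\|\leq B-D \ .
\end{equation}
The first one does, since both norms vanish at $t=0$. The local steps leave $\hat X$ fixed, so Eq.~(\ref{drift}) gives $\|XP\|\leq A$ and $\|X-\hat X\|\leq B$ throughout them.

Let $X,\hat X$ now denote the matrices just before the communication step, and $X^+,\hat X^+$ those just after it. Since $P(W-I)=W-I$,
\[
X^+=X+\gamma XP(W-I)+\gamma(\hat X-X)(W-I) \ .
\]
The second term has norm at most $\gamma\beta A=2\beta D/\rho$, and the third has norm at most $\gamma\beta B=D$. The eigenvalues of $I+\gamma(W-I)$ on $\one^\perp$ lie in $[0,1-\gamma\rho]$, so
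\[
\|X^+P\|\leq\|XP(I+\gamma(W-I))\|+D\leq(1-\gamma\rho)A+D=A-D \ .
\]
By Definition~\ref{compress} and $\sqrt{1-\delta}\leq1-\delta/2$,
\[
\|X^+-\hat X^+\|\leq\sqrt{1-\delta}\,\|X^+-\hat X\|\leq\Big(1-\frac\delta2\Big)B+\frac{2\beta D}{\rho}+D\leq B-D \ .
\]
The last inequality is $\frac{\delta}{2\gamma\beta}\geq\frac{2(\beta+\rho)}{\rho}$, which is exactly the hypothesis on $\gamma$. Hence Eq.~(\ref{invariant}) holds at the start of the next period. By induction, $\|X_tP\|\leq A$ for all $t$. Substituting this in Lemma~\ref{key} and dividing by $T$ proves Eq.~(\ref{main2}).
\end{proof}

\end{document}
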